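\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,tikz}

\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1:}\par\smallskip\noindent}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Dependence theorem for Chain Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract:} The graph of a Bayesian Network (BN) can force two variables to be independent, but never to be dependent. The graph of a Chain Event Graph (CEG) can do both. Thwaites and Smith showed that in an uncoloured CEG the independence of two position variables is forced only by a cut-vertex. In this paper we ask when their dependence is forced, and give a necessary and sufficient graphical condition. We also read the sign of the dependence between any two intrinsic events from the graph, and prove that every distribution of the position variables is faithful if and only if the graph has no $K_4$ minor. Our question still has a combinatorial answer when one position is compared with two others. With three others, a single independence statement can encode any system of polynomial equations, and may be satisfiable only by irrational probabilities.
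\end{quotation}

\section{Introduction}

Given the directed acyclic graph (DAG) of a discrete Bayesian Network (BN), the d-separation theorem~\cite{VP} lists the conditional independence statements which hold for every distribution in the model. Each remaining statement fails for almost all of these distributions~\cite{Meek}. None fails for all of them, because the uniform distribution factorises over every DAG. An analyst who wishes to read a {\it dependence} from a BN must therefore assume that the distribution is faithful.

The Chain Event Graph (CEG)~\cite{SA} describes a discrete process by a graph whose root-to-sink paths are the possible histories of a unit. Thwaites and Smith~\cite{TS} attach a variable $X(w)$ to each position $w$ of an uncoloured, or {\it simple}, CEG. They use cut-vertices to characterise the pairs of these variables which are independent for every distribution. Separation has since been studied for coloured CEGs~\cite{Wilk}, and characterised for arbitrary functions of independent discrete variables~\cite{FSM}.

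Here we ask which independence statements hold for {\bf no} distribution. The question is empty for BNs, but in a CEG dependence can be unavoidable even when every combination of values is possible. It also bears on a problem raised in~\cite{TS}, of whether the {\it only if} part of the separation theorem survives constraints on the edge-probabilities. It survives all such constraints exactly when the graph forces the dependence.

We settle the question for two position variables in Theorem~1, which contains the separation theorem as a special case. Theorem~2 locates the point at which the problem ceases to be combinatorial and becomes algebraic. Theorem~3 gives the sign of a dependence, and Theorem~4 identifies the graphs for which faithfulness need not be assumed.

The closest earlier work that we know of is in probabilistic verification. The {\it never-worse relation}~\cite{LP,EPR} compares hitting probabilities over all positive transition probabilities on a graph, and we borrow from it the device of sorting vertices by hitting probability. Kiefer and Tang~\cite{KT} show that making two initial distributions of a labelled Markov decision process trace equivalent is complete for the existential theory of the reals. Fatmi et al.~\cite{FKMP} study equivalence in labelled Markov chains for all, or for some, probabilities consistent with a graph. The last two papers compare two laws on sequences of labels, whereas we must equalise many laws on a fixed small set of outcomes. Faithfulness is known to follow from assumptions on the distribution, such as total positivity together with a support condition~\cite{MTP}. In Theorem~4 it follows from the graph alone. Other ideas are credited where we use them.

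Section~2 sets out the model and introduces a running example. The dependence theorem and its extension to larger sets of variables are in Section~3. Section~4 treats signs and faithfulness, and Section~5 describes what remains open.

\section{Simple Chain Event Graphs}

\subsection{Graphs and probabilities}

We begin with a small example.

\begin{ex}
A clinic sees each patient in year~0. At each visit it recalls the patient after either one year or two, and the programme closes after year~5. The process is shown by the solid edges of Figure~1, where $w_i$ denotes a visit in year~$i$. A researcher asks whether attendance in year~5 could be independent of what happens in year~1.
\end{ex}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,x=1.4cm,y=1.3cm]
\foreach \i/\y in {0/0,1/1,2/0,3/1,4/0,5/1} \node (w\i) at (\i,\y) {$w_\i$};
\node (w6) at (6,0) {$w_\infty$};
\foreach \i/\j in {0/1,0/2,1/2,1/3,2/3,2/4,3/4,3/5,4/5,4/6} \draw[->] (w\i)--(w\j);
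\draw[->] (w5) to[bend left=15] (w6);
\draw[->] (w5) to[bend right=15] (w6);
\draw[->,dashed] (w2)--(w5);
\end{tikzpicture}
\caption{sCEG for Example 1. The dashed edge is added in Example 2.}
\end{figure}

\begin{defn}
{\bf Simple CEG.} A simple CEG (sCEG) $\cC$ is a finite DAG, possibly with parallel edges, having a unique root $w_0$ and a unique sink $w_\infty$. The vertices other than $w_\infty$ are {\rm positions}. A {\rm distribution} $P$ on $\cC$ gives each edge $e$ a probability $\pi_e>0$, with sum one over the edges leaving each position. The set of these distributions is $\cP(\cC)$.
\end{defn}

The graph is held fixed as $P$ varies. (If all edges carry different labels, no positions are ever required to coalesce.) Paths are directed unless we say otherwise, and may have length zero. A {\it route} $\lambda$ is a path from $w_0$ to $w_\infty$, and has probability $p(\lambda)=\prod_{e\in\lambda}\pi_e$. We write $w\prec w'$ if there is a path of positive length from $w$ to $w'$, and $\pi(w'\mid w)$ for the probability that a unit at $w$ passes through $w'$. A {\it cut-vertex} is a position other than $w_0$ lying on every route. Throughout, $n$ is the number of edges.

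\subsection{Intrinsic events}

An event $\Lambda$ is a set of routes, and $\cC_\Lambda$ is the subgraph formed by their union. The event is {\it intrinsic} if it contains every route of $\cC_\Lambda$. For a position or edge $a$, the event $\Lambda(a)$ of passing through $a$ is intrinsic, as is its complement. So are intersections of intrinsic events.

We shall use the following standard normalisation, which is closely related to Theorem~1 of~\cite{TS}.

\begin{lem}
Give each edge a weight $x_e>0$, and let $Z(w)$ be the sum of $\prod_{e\in\mu}x_e$ over the paths $\mu$ from $w$ to $w_\infty$. For an edge $e$ from $w$ to $w'$ put $\pi_e=x_eZ(w')/Z(w)$. This defines a member of $\cP(\cC)$ with $p(\lambda)\propto\prod_{e\in\lambda}x_e$.

If $\Lambda\ne\emptyset$ is intrinsic, then conditioning on $\Lambda$ maps $\cP(\cC)$ onto $\cP(\cC_\Lambda)$. Each member of $\cP(\cC_\Lambda)$ is also a limit, as a distribution on routes, of members of $\cP(\cC)$.
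\end{lem}

This lemma, like all our results, is proved in the appendix. It allows each criterion below to be used conditionally on $\Lambda$, by applying it to $\cC_\Lambda$.

\subsection{Position variables}

Let $I(a)$ be the indicator of $\Lambda(a)$. The variable $X(w)$ records the edge by which the route leaves the position $w$, and is $0$ if the route misses $w$. We call the variables $I(a)$ and $X(w)$ {\it elementary}, and write $\boldsymbol{X}_W=(X(w))_{w\in W}$.

\begin{defn}
{\bf Forced dependence.} An independence statement is {\rm structural} if it holds for every $P\in\cP(\cC)$, {\rm attainable} if it holds for some $P$, and {\rm contingent} if it is attainable but not structural. If it is not attainable, the dependence is {\rm forced}.
\end{defn}

In these terms the separation theorem~\cite[Theorem~2]{TS} reads as follows. For distinct positions with $v\not\prec u$, the statement $X(u)\amalg X(v)$ is structural if and only if $v$ is a cut-vertex or there is a cut-vertex $w$ with $u\prec w\prec v$.

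\bigskip
\noindent{\bf Example 1 continued.} {\it Every combination of values of $X(w_1)$ and $X(w_5)$ can occur. However, if $r_i$ is the probability of a one-year recall at $w_i$, then
$$\pi(w_5\mid w_3)-\pi(w_5\mid w_2)=(1-r_2)(1-r_3)(1-r_4)>0.$$
So a two-year recall in year~1 makes attendance in year~5 more likely than a one-year recall does, whatever the clinic's policy. The dependence is forced.}

\bigskip
Let $S(u)$ consist of $w_0$ and the children of $u$.

\begin{lem}
Let $u$ be a position, and $W$ a set of positions none of which equals or precedes $u$. Let $h(w)$ be the distribution of the first member of $T=W\cup\{w_\infty\}$ met by a unit starting at $w$. Then $X(u)\amalg\boldsymbol{X}_W$ holds for $P$ if and only if $h$ is constant on $S(u)$.
\end{lem}

\section{A dependence theorem for simple CEGs}

\subsection{Screens}

A cut-vertex produces independence by bringing all units to one place. Several positions can serve the same purpose if their probabilities of leading to $v$ can be made equal. For this each of them needs one way towards $v$ and one way past it, and the two kinds must not interfere.

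\begin{defn}
{\bf Screen.} A set $K$ of positions is a {\rm screen} for $(u,v)$ if
\begin{enumerate}
\item[(i)] every path from $S(u)$ to $\{v,w_\infty\}$ meets $K$, and
\item[(ii)] there are vertex sets $V^+\ni v$ and $V^-\ni w_\infty$, disjoint from $K$ and from each other, such that every vertex of $V^+$ has a path to $v$ within $V^+$, every vertex of $V^-$ has a path to $w_\infty$ within $V^-$, and every member of $K$ has a child in $V^+$ and a child in $V^-$.
\end{enumerate}
\end{defn}

\subsection{Theorem and corollary}

If $v$ is a cut-vertex downstream of $u$, independence is structural by Lemma~2. The theorem covers all other cases.

\begin{thm}
Let $u,v$ be distinct positions of an sCEG, where $v\not\prec u$ and $v$ is not a cut-vertex, and let $u$ have $d$ children.
\begin{enumerate}
\item[(a)] The dependence of $X(u)$ and $X(v)$ is forced if and only if there is no screen for $(u,v)$.
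\item[(b)] If there is a screen, there is one with at most $d+1$ members.
\item[(c)] $X(u)\amalg X(v)$ is structural if and only if there is a screen with one member.
\end{enumerate}
\end{thm}

The member of a one-member screen is a cut-vertex between $u$ and $v$. So part~(c), whose proof does not use~\cite{TS}, recovers the difficult half of the separation theorem.

\begin{ex}
The clinic now allows a three-year recall in year~2, which is the dashed edge in Figure~1. There is still no cut-vertex. But $\{w_2,w_3\}$ is a screen for $(w_1,w_5)$, with $V^+=\{w_5\}$ and $V^-=\{w_4,w_\infty\}$, so independence is contingent. It holds, for instance, when the edges leaving each position are equally likely, since then $\pi(w_5\mid w_2)=\pi(w_5\mid w_3)=3/4$.
\end{ex}

\begin{cor}
Attainability of $X(u)\amalg X(v)$ can be decided in time $n^{O(d)}$. When $d$ is unbounded the problem is NP-complete.
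\end{cor}

The algorithm adapts the pebbling method of~\cite{FHW}. The hardness proof is in the style of those used for sign-solvability of linear systems~\cite{KLM}.

\subsection{Larger sets of variables}

The class $\exists\R$ consists of the problems which reduce in polynomial time to deciding whether a system of integer polynomial equations has a real solution. It contains NP (see~\cite{SCM}).

\begin{thm}
Let $u$ and $W$ be as in Lemma~2.
\begin{enumerate}
\item[(a)] For $|W|\le2$, attainability of $X(u)\amalg\boldsymbol{X}_W$ is NP-complete, and an attainable statement can be attained with rational edge-probabilities.
\item[(b)] For $|W|=3$, attainability is $\exists\R$-complete. More precisely, let $\Sigma\subseteq\R^m$ be the solution set of a finite system of integer polynomial equations. One can construct in polynomial time an sCEG with routes of at most four edges, and a set $W$ of three positions, such that
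$$\mathcal{N}=\{P\in\cP(\cC): X(w_0)\amalg\boldsymbol{X}_W\hbox{ holds for }P\}$$
is homeomorphic to $\Sigma\times\R^N$ for some $N$. For every subfield $\mathbb{F}$ of $\R$, some member of $\mathcal{N}$ has all its edge-probabilities in $\mathbb{F}$ if and only if $\Sigma$ meets $\mathbb{F}^m$.
\end{enumerate}
\end{thm}

Part~(b) uses von Staudt's geometric arithmetic, as does Mn\"ev's universality theorem~\cite{Mnev}. The point here is that no probability is prescribed and no parameter is shared: one marginal independence statement supplies all the equations. The equation $z^2=2$ gives an sCEG in which independence is possible, but not with rational probabilities. Also, unless $\mathrm{NP}=\exists\R$, attainability for $|W|=3$ is not equivalent to the presence of any substructure which can be verified in polynomial time.

These results carry over to the {\it cut-variables} of~\cite{TS}, which play the part of the measurement variables of a BN. A {\it position cut} $W_a$ is a set of positions which every route meets exactly once (we allow $\{w_0\}$). The edges leaving $W_a$ are assigned values, and $X(W_a)$ is the value of the edge taken.

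\begin{cor}
Suppose that every route meets the position cut $W_a$ strictly before the position cut $W_b$, and that $X(W_a)$ and $X(W_b)$ take $k$ and $l$ values. Attainability of $X(W_a)\amalg X(W_b)$ is decidable in time $n^{O(k)}$ for $l=2$, is NP-complete for $l\le3$, and is $\exists\R$-complete for $l=4$.
\end{cor}

\section{Signs and faithfulness}

\subsection{The sign of a dependence}

A {\it bubble} is a pair of different paths, its {\it sides}, which share their first and last vertices and no others. A path {\it lies in} an event if it is part of some route in that event.

\begin{defn}
{\bf Concordant and discordant bubbles.} A bubble is {\rm concordant} for $\Lambda_1,\Lambda_2$ if one side lies in $\Lambda_1\cap\Lambda_2$ and the other lies in neither event. It is {\rm discordant} if one side lies in $\Lambda_1$ but not $\Lambda_2$, and the other in $\Lambda_2$ but not $\Lambda_1$.
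\end{defn}

\begin{thm}
For intrinsic events $\Lambda_1,\Lambda_2$, the covariance $p(\Lambda_1\cap\Lambda_2)-p(\Lambda_1)p(\Lambda_2)$ behaves as follows.
\begin{center}\rm
\begin{tabular}{ccl}
Concordant bubble & Discordant bubble & Covariance\\ \hline
no & no & zero for every $P$\\
yes & no & positive for every $P$\\
no & yes & negative for every $P$\\
yes & yes & can be positive, zero or negative
\end{tabular}
\end{center}
Given $\cC_{\Lambda_1}$ and $\cC_{\Lambda_2}$, the case can be determined in time $O(n^2)$.
\end{thm}

The proof uses the path-switching argument of~\cite{KM,Lind}. When both events are visits to positions, the classification also follows from the $2\times2$ determinant formula of those papers.

Say that $a$ is {\it inside} a side if it is an edge or an interior vertex of it. In that case this side lies in $\Lambda(a)$, and by acyclicity the other does not. If $a$ is inside neither side, then both sides lie in $\Lambda(a)$ or neither does. So a bubble is concordant for $\Lambda(a),\Lambda(b)$ exactly when $a,b$ are inside the same side, and discordant exactly when they are inside opposite sides.

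\bigskip
\noindent{\bf Example 1 continued.} {\it The bubble with sides $w_0w_1w_3w_4$ and $w_0w_2w_4$ is concordant for $\Lambda(w_1),\Lambda(w_3)$. A discordant bubble would need a side beginning $w_0w_2w_3$, and this uses both children of $w_1$. So attendances in years~1 and~3 are always positively correlated.}

\subsection{Graphs on which every distribution is faithful}

Call two distinct edges {\it ambiguous} if they are on the same side of one bubble and on opposite sides of another. Minors of $\cC$ will always mean minors of its underlying undirected graph.

\begin{lem}
An sCEG has an ambiguous pair of edges if and only if it has a $K_4$ minor.
\end{lem}

Duffin~\cite{Duffin} proved that an undirected graph has a $K_4$ minor if and only if it has two edges whose relative direction differs on two cycles. This gives the {\it only if} part. For the converse we must show that the cycles can be taken to be bubbles, which most cycles of a DAG are not.

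\begin{thm}
For an sCEG $\cC$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cC$ has no $K_4$ minor.
\item[(b)] No statement $I(u)\amalg I(v)$, for positions $u,v$, is contingent.
\item[(c)] No statement $\boldsymbol{Y}_1\amalg\boldsymbol{Y}_2\mid\Lambda$ is contingent, where $\boldsymbol{Y}_1,\boldsymbol{Y}_2$ are vectors of elementary variables and $\Lambda\ne\emptyset$ is intrinsic.
\end{enumerate}
\end{thm}

Fixing the value of a third vector of elementary variables defines an intrinsic event, so (c) also covers statements $\boldsymbol{Y}_1\amalg\boldsymbol{Y}_2\mid\boldsymbol{Y}_3$. On these graphs, then, {\bf every} distribution satisfies exactly the structural statements about elementary variables, in every intrinsic context. There is no exceptional set of measure zero.

The graph of Example~1 is a strip of triangles, and has no $K_4$ minor. In Example~2 the new edge completes a $K_4$ on $w_2,w_3,w_4,w_5$.

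\section{Discussion}

A forced dependence persists under every colouring of the graph, since colouring only restricts $\cP(\cC)$. It therefore gives a check on an elicited topology which can be made before any probabilities are chosen. An expert who believes that $X(u)$ and $X(v)$ are independent must supply a graph in which $v$ is a cut-vertex or a screen exists. Theorem~3 similarly provides inequalities against which a proposed graph can be tested.

Theorem~4 concerns elementary variables. A cut-variable pools edges from different positions, and independence of cut-variables can be contingent even in an event tree. Such statements are handled by Corollary~2.

Our hardness proofs let one variable take many values. We have not determined the complexity of attainability in Corollary~2 when $k,l\ge3$ are both fixed. Nor have we characterised the contingent statements which can be made to hold by colouring alone.

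\section*{Appendix: Proofs}

\pf{Lemma~1}
The $\pi_e$ sum to one at each position, and their product along a route telescopes to $\prod_{e\in\lambda}x_e/Z(w_0)$. Applying this to $\cC_\Lambda$ with the weights $\pi_e$ shows that conditioning gives a member of $\cP(\cC_\Lambda)$.

Given $Q\in\cP(\cC_\Lambda)$, weight the edges of $\cC_\Lambda$ by their probabilities under $Q$, and all other edges by $\epsilon$. The resulting $P$ has conditional distribution $Q$. Every route outside $\Lambda$ uses an edge of weight $\epsilon$, so $P\to Q$ as $\epsilon\to0$.\done

\pf{Lemma~2}
Let $F$ be the first member of $T$ on the route. It is a function of $\boldsymbol{X}_W$. The variable $X(u)$ is determined by the route up to $F$, and $\boldsymbol{X}_W$ by the route from $F$ onwards. So $X(u)\amalg\boldsymbol{X}_W\mid F$, and hence $X(u)\amalg\boldsymbol{X}_W$ if and only if $X(u)\amalg F$.

The distribution of $F$ is $h(w_0)$. Given that the route takes an edge from $u$ to $u'$, it is $h(u')$. If all these agree, then by subtraction so does the distribution given $X(u)=0$, whenever that value is possible.\done

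\pf{Theorem~1}
Write $S=S(u)$, and identify $h(w)$ with the number $\pi(v\mid w)$. Then $h(v)=1$ and $h(w_\infty)=0$. At every other vertex, $h$ is the average of its values at the children, weighted by the edge-probabilities.

For a screen $K$, let $R(K)$ be the set of last vertices of paths which start in $S$ and avoid $K$ except possibly at their last vertex.

\smallskip
\noindent{\bf 1. From independence to a screen.} Suppose that independence holds for $P$. By Lemma~2, $h$ has a constant value $c$ on $S$. Some routes meet $v$ and some do not, so $0<c<1$. Put
$$V^+=\{h>c\},\quad V^-=\{h<c\},\quad K_P=\{w: h(w)=c,\ h(w')\ne c\hbox{ for some child }w'\}.$$
By the averaging property, each vertex of $V^+\setminus\{v\}$ has a child in $V^+$, each vertex of $V^-\setminus\{w_\infty\}$ has a child in $V^-$, and each member of $K_P$ has a child in both. This gives~(ii). Along a path from $S$, the vertex just before the first change in $h$ belongs to $K_P$. This gives~(i), and also shows that $h=c$ throughout $R(K_P)$.

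\smallskip
\noindent{\bf 2. From a screen to independence.} Let $K$ be a screen, and fix any positive probabilities at the positions outside $K\cup V^+\cup V^-$. For $s\in S$, let $\rho(s,k)$ be the probability that $k$ is the first member of $K$ met by a unit starting at $s$. Conditions (i) and (ii) imply that $R(K)$ is disjoint from $V^+\cup V^-$, so the matrix $\rho$ is already determined. Its rows sum to one.

Take any $\boldsymbol{c}\in[\frac14,\frac34]^K$, and choose the remaining probabilities in reverse topological order. A vertex of $V^+\setminus\{v\}$ has a child in $V^+$, and by favouring this child sufficiently we keep $h>\frac34$ on $V^+$. Similarly we keep $h<\frac14$ on $V^-$. Each $k\in K$ then has children with values on both sides of $c_k$, so positive probabilities can be chosen with $h(k)=c_k$. Call the result $P_{\boldsymbol{c}}$. By~(i),
\begin{equation}
h(s)=\sum_{k\in K}\rho(s,k)\,c_k\qquad(s\in S).
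\end{equation}
Taking every $c_k=\frac12$ makes $h$ constant on $S$. This proves~(a).

\smallskip
\noindent{\bf 3. Small screens.} Choose a screen $K$ with $|R(K)|$ as small as possible. Replacing $K$ by $K\cap R(K)$ leaves it a screen and does not change $R(K)$, so we assume that $K\subseteq R(K)$. We claim that the columns of $\rho$ are linearly independent.

If not, there is a $\boldsymbol{c}\in[\frac14,\frac34]^K$, not identically $\frac12$, for which (1) gives $h=\frac12$ on $S$. Apply step~1 to $P=P_{\boldsymbol{c}}$. Consider a path from $S$ which avoids $K_P$ except possibly at its last vertex. All its vertices have $h=\frac12$. Any member of $K$ with $h=\frac12$ belongs to $K_P$, because it has a child with $h>\frac34$. So the path also avoids $K$ except possibly at its last vertex, and $R(K_P)\subseteq R(K)$. But any $k$ with $c_k\ne\frac12$ lies in $R(K)$ and not in $R(K_P)$. This contradicts minimality.

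Hence $|K|=\operatorname{rank}\rho\le|S|=d+1$, which proves~(b). If independence is structural, then (1) is constant on $S$ for every $\boldsymbol{c}$. The rows of $\rho$ are then equal, so $|K|=1$. Conversely, if $\{k\}$ is a screen, then $h(s)=h(k)$ for all $s\in S$ and all $P$. This proves~(c).\done

\pf{Corollary~1}
{\bf 1. The algorithm.} We may assume that $v$ is not a cut-vertex. Try each set $K$ of at most $d+1$ positions which omits $v$ and satisfies~(i). For each $k\in K$ place a red pebble on one child and a blue pebble on another, trying all choices. Call a configuration {\it legal} if no pebble is on $K$, no vertex carries both colours, $v$ carries no blue pebble and $w_\infty$ no red one. Fix a topological order. A move slides one pebble along an edge from the earliest occupied vertex outside $\{v,w_\infty\}$.

If (ii) holds, then for some initial placement we can bring the red pebbles to $v$ and the blue pebbles to $w_\infty$ through legal configurations, by staying within $V^+$ and $V^-$. Conversely, suppose this can be done. Once a pebble has left a vertex, no pebble can enter it. A vertex visited by both colours would therefore carry them simultaneously. So the vertices visited by the two colours form disjoint sets, and these satisfy~(ii). There are at most $(n+1)^{2d+2}$ configurations to search.

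\smallskip
\noindent{\bf 2. Hardness.} The sets $K,V^+,V^-$ form a certificate, so the problem is in NP. Given a formula in conjunctive normal form, take positions $v_0,v_1$, each with the single child $w_\infty$. Add
\begin{itemize}
\item for each literal $y_i$ or $\bar y_i$, a position with children $v_0,v_1$;
\item for each $i$, a position with children $y_i,\bar y_i,v_1$;
\item for each clause, a position whose children are its literals and $v_0$.
\end{itemize}
The positions of the last two kinds are the children of $w_0$. Let $(u,v)=(w_0,v_1)$.

Given a satisfying assignment, the children of $w_0$ form a screen: $V^+$ consists of $v_1$ and the true literals, and $V^-$ of $v_0$, $w_\infty$ and the false literals. Conversely, a screen contains neither $v_0$ nor $v_1$, so by (i) it contains every child of $w_0$. By (ii), $V^-$ contains one of each pair $y_i,\bar y_i$, and $V^+$ contains a literal of each clause. Making the literals in $V^+$ true satisfies the formula.\done

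\pf{Theorem~2}
{\bf 1. At most two positions.} We claim that independence is attainable if and only if there are vectors $g(w)\in\R^2$ such that
\begin{enumerate}
\item[(G1)] $g=0$ on $S(u)$;
\item[(G2)] for $w\notin T$ we have $g(w)=\sum_e x_e\,g(w')$ with all $x_e>0$, where $e$ runs over the edges leaving $w$ and $w'$ is the head of $e$;
\item[(G3)] the vectors $g(t)$, $t\in T$, span a space of dimension $|T|-1$.
\end{enumerate}
If independence holds, take $g=h-h(w_0)$. Its values lie in the subspace of $\R^T$ with coordinate sum zero, which has dimension $|T|-1\le2$ and is spanned by the $g(t)$.

Conversely, given $g$, use the weights $x_e$, with weight one on edges leaving $W$. Let $M(w,t)$ be the total weight of the paths from $w$ to $t$ which meet $T$ only at $t$. By (G2), $g(w)=\sum_tM(w,t)g(t)$. For $s\in S(u)$ the non-zero vector $M(s,\cdot)$ is thus a linear relation among the $g(t)$, and by (G3) all such relations are proportional. For the distribution given by Lemma~1 we have $h(s)_t=M(s,t)Z(t)/Z(s)$. So the probability vectors $h(s)$ are proportional, and hence equal. This proves the claim.

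Now choose coordinates in which each non-zero $g(w)$ has the form $\alpha(1,\sigma)$. Replace it by $\operatorname{sgn}(\alpha)(1,j)$, where $\sigma$ is the $j$th smallest of the distinct slopes that occur. This preserves (G1) and (G3). It also preserves the set of sign patterns which linear functionals take on the vectors, because an affine function of the slope changes sign at most once, and can do so at any chosen place.

Stiemke's lemma~\cite{Stiemke} states that finitely many vectors have a linear relation with all coefficients positive if and only if no linear functional is non-negative on all of them and positive on one. Applied to $-g(w)$ and the $g(w')$, it shows that (G2) is preserved too.

So $g$ can be taken to have integer entries of modulus at most $n+1$. Condition (G2) can then be checked by linear programming, and the $x_e$ can be taken rational. This gives membership of NP and rational edge-probabilities. Corollary~1 gives hardness, completing~(a).

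\smallskip
\noindent{\bf 2. A normal form for the equations.} For (b), membership of $\exists\R$ follows from Lemma~2, taking the $\pi_e$ and $h(w)$ as unknowns.

Given $\Sigma$, write each unknown as a difference of two positive unknowns. Carry such differences through the evaluation of the polynomials, using $1=(1+1)-1$, $0=1-1$, and rules such as
$$(a-a')(b-b')=(ab+a'b')-(ab'+a'b).$$
Each equation becomes an equality between two quantities built from $1$ and the positive unknowns by addition and multiplication. Naming every intermediate value gives a system of polynomial size in positive unknowns $z_0,z_1,\dots$, consisting of $z_0=1$ and equations
\begin{equation}
z_i=z_j+z_kz_l,
\end{equation}
where the term $z_j$ may be absent. For every $i$ we also include the redundant equations $z_i=z_0z_i$ and $z_i=z_iz_0$. The positive solution set $\Sigma'$ is homeomorphic to $\Sigma\times\R^m$, and has a point over $\mathbb{F}$ exactly when $\Sigma$ does.

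\smallskip
\noindent{\bf 3. The graph.} Take positions $v_0,\dots,v_3$, each with the single child $w_\infty$, and let $W=\{v_1,v_2,v_3\}$. For each $i$ take positions $a_i,b_i,c_i$ with respective sets of children
$$\{v_1,v_3\},\qquad\{v_2,v_3\},\qquad\{v_1,v_2\}.$$
For each equation $E$ of the form (2), take a position $m_E$ with children $v_0,\dots,v_3$, and three {\it test} positions with sets of children
\begin{equation}
\{m_E,a_l,v_2\},\qquad\{m_E,b_i,v_1\},\qquad\{m_E,b_j,c_k\}.
\end{equation}
If $z_j$ is absent, use $v_3$ in place of $b_j$. Take three further test positions with sets of children
\begin{equation}
\{v_0,a_0,v_2\},\qquad\{v_0,b_0,v_1\},\qquad\{v_0,v_3,c_0\}.
\end{equation}
The children of $w_0$ are the test positions.

\smallskip
\noindent{\bf 4. From independence to a solution.} Regard $h(w)$ as a point of the simplex $\Delta$ of distributions on $v_0,\dots,v_3$. The point $q=h(w_0)$ is interior to $\Delta$. Put $g=h-q$, and take coordinates in the basis $q_1g(v_1),q_2g(v_2),q_3g(v_3)$. Write $\sim$ for equality up to a positive factor. Since $\sum_{j=0}^3q_jg(v_j)=0$, we have $g(v_0)\sim-(1,1,1)$. Also
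$$g(a_i)\sim(\alpha_i,0,1),\qquad g(b_i)\sim(0,\beta_i,1),\qquad g(c_i)\sim(1,\gamma_i,0)$$
for unique positive numbers $\alpha_i,\beta_i,\gamma_i$.

Let $P\in\mathcal{N}$. By Lemma~2, $g$ vanishes at each test position, so the vectors at its three children have a linear relation with positive coefficients. The tests (4) give $\alpha_0=\beta_0=\gamma_0=1$. The first two tests in (3) give
$$-g(m_E)\sim(\alpha_l,\beta_i,1).$$
The third then gives $\beta_i=\beta_j+\gamma_k\alpha_l$, with $\beta_j$ absent if $z_j$ is. The redundant equations yield $\alpha_i=\beta_i=\gamma_i$. Calling this number $z_i$, we obtain a point $z\in\Sigma'$.

The point $h(m_E)$ lies on the ray from $q$ in the direction $-(z_l,z_i,1)$, at some fraction $\theta_E\in(0,1)$ of the way to the boundary of $\Delta$. Let $\pi^0$ be the vector of probabilities at $w_0$. We have defined a continuous map
\begin{equation}
P\longmapsto\big(z,\ q,\ (\theta_E)_E,\ \pi^0\big)
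\end{equation}
from $\mathcal{N}$ to the product of $\Sigma'$ with open simplices and open intervals.

\smallskip
\noindent{\bf 5. The inverse map.} Take any point of this product. The ray from $q$ in the direction $(z_i,0,1)$ meets the open edge of $\Delta$ between $v_1$ and $v_3$ in exactly one point, which fixes the probabilities at $a_i$. Those at $b_i$ and $c_i$ are fixed in the same way, and $\theta_E$ fixes those at $m_E$.

At each test position the three vectors now have rank two and a linear relation with positive coefficients. Normalising this relation gives the unique probabilities for which $h=q$ there. Then $h(w_0)=q$ for any $\pi^0$, so the resulting $P$ lies in $\mathcal{N}$. This is a continuous inverse to~(5). Both maps preserve the property of having all coordinates in $\mathbb{F}$, and (b) follows.\done

\pf{Corollary~2}
Delete $W_a$, the vertices upstream of it, and the positions downstream of $W_b$. Add a root $u$ with a child $s_x$ for each value $x$ of $X(W_a)$, and let the edges which left $W_a$ with value $x$ leave $s_x$ instead. Let the edges leaving $W_b$ with value $y$ enter a new position $t_y$, whose only child is $w_\infty$.

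By Lemma~1, rescaling the weights of the edges leaving $W_a$ in $\cC$ gives these edges any desired positive distribution, without changing probabilities further downstream. So the possible joint distributions of $(x,y)$ are the same in the two graphs. The upper bounds follow from Corollary~1 and Theorem~2, with $W$ consisting of all but one of the $t_y$. For hardness use the graphs in their proofs, with $W_a=\{w_0\}$ and with $W_b$ the set of all the $v_j$, giving distinct values to distinct edges.\done

\pf{Theorem~3}
{\bf 1. An expansion of the covariance.} Let $\lambda,\lambda'$ be independent routes. They visit their common vertices in the same order, so their union $H$ is a chain of shared edges and of some number $r$ of bubbles. Identify the routes of $H$ with $\{0,1\}^r$. The ordered pairs with union $H$ are the complementary pairs $(z,\bar z)$, and all have the same probability $\omega_H>0$.

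Let $Q_i$ be the set of routes of $H$ in $\Lambda_i$, and put $\bar Q_2=\{\bar z:z\in Q_2\}$. The covariance equals
\begin{equation}
\Pr(\lambda\in\Lambda_1\cap\Lambda_2)-\Pr(\lambda\in\Lambda_1,\ \lambda'\in\Lambda_2)=\sum_H\omega_HN_H,
\end{equation}
where $N_H=|Q_1\cap Q_2|-|Q_1\cap\bar Q_2|$ does not depend on $P$.

If $Q_1$ or $Q_2$ is empty then $N_H=0$. Otherwise, since $\Lambda_i$ is intrinsic, $Q_i$ is a subcube, in which a coordinate is fixed exactly when only one side of that bubble lies in $\Lambda_i$. Suppose that $j$ coordinates are free in both subcubes. Then $|Q_1\cap Q_2|$ is $0$ if the subcubes fix some coordinate to opposite values, and is $2^j$ otherwise. Likewise $|Q_1\cap\bar Q_2|$ is $0$ if they fix some coordinate to the same value, and is $2^j$ otherwise.

So $N_H<0$ implies that there is a discordant bubble. If $N_H>0$, then $Q_1\cap Q_2\ne\emptyset$ and some coordinate is fixed to the same value, so there is a concordant bubble.

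\smallskip
\noindent{\bf 2. The converse implications.} Given a concordant bubble, extend its first side to a route in $\Lambda_1\cap\Lambda_2$ and add its second side. This subgraph has two routes, one in both events and one in neither, so any distribution on it has positive covariance.

Given a discordant bubble, extend its sides to routes in $\Lambda_1$ and $\Lambda_2$ respectively. Every route of their union uses one of the two sides. So on this subgraph the events are non-empty and disjoint, and any distribution has negative covariance.

In each case Lemma~1 gives a member of $\cP(\cC)$ with the same strict sign, so some $N_H$ has that sign. Thus some $N_H$ is positive if and only if there is a concordant bubble, and some $N_H$ is negative if and only if there is a discordant one. The first three rows of the table follow from~(6). In the fourth both signs occur, and so does zero because $\cP(\cC)$ is connected.

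\smallskip
\noindent{\bf 3. The algorithm.} Compute $\cC_{\Lambda_1\cap\Lambda_2}$ in linear time. Start two pebbles at any one vertex and move one along an edge. Thereafter move whichever is earlier in a topological order, stopping when they meet. For each pebble record which of the three subgraphs it has stayed in. The runs trace exactly the bubbles, together with doubled edges, which satisfy neither condition. Searching this state space takes time $O(n^2)$.\done

\pf{Lemma~3}
An ambiguous pair gives a $K_4$ minor by Duffin's theorem. For the converse, suppose that $\cC$ has a $K_4$ minor but no ambiguous pair, and has as few edges as possible. Then it has no parallel edges. So the second vertex $w_1$ in a topological order has just one incoming edge $e$, which comes from $w_0$.

The contraction $\cC/e$ is an sCEG. Each of its bubbles gives a bubble of $\cC$, on prefixing $e$ to one side if necessary. So $\cC/e$ has no ambiguous pair, and by minimality it has no $K_4$ minor.

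Let $D=\cC-\{w_0,w_1\}$. Call a vertex of $D$ {\it red} if it is a child of $w_0$, {\it blue} if it is a child of $w_1$, and {\it marked} if it is either or both. There is a blue vertex. There is also a red one, since otherwise $w_0$ has degree one and the minor survives the contraction.

Choose one edge leaving each position of $D$. These edges form a spanning tree $\cT$ of $D$, directed towards $w_\infty$. A {\it link} is an undirected path in $\cT$, possibly of length zero, from a red vertex to a blue vertex.

\smallskip
\noindent{\bf 1. Any two links meet.} Otherwise there is an edge $f$ of $\cT$ such that both components of $\cT-f$ contain both colours. Let $r_2,b_2$ be red and blue vertices in the component containing $w_\infty$, and $r_1,b_1$ such vertices in the other.

Follow $\cT$ from $r_1$ and from $b_2$ until the paths first meet. The first path uses $f$. Prefixing $w_0\to r_1$ and $w_0\to w_1\to b_2$ gives a bubble with $e$ and $f$ on opposite sides. The same construction from $b_1$ and $r_2$ puts them on the same side. So $e,f$ are ambiguous, a contradiction.

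\smallskip
\noindent{\bf 2. A common vertex.} Pairwise intersecting subtrees of a tree have a common vertex. So the intersection of all the links is a non-empty path. Let $z$ be one of its ends. Then either $z$ is marked, or at least three components of $\cT-z$ contain marked vertices. For otherwise every link would pass through $z$ and the same two neighbours of $z$, and $z$ would not be an end.

\smallskip
\noindent{\bf 3. No component of $D-z$ contains both colours.} No component of $\cT-z$ does, since every link contains $z$. So if the claim fails, there is an undirected path in $D-z$ joining two different components of $\cT-z$ which contain marked vertices. Let $\mu$ be a shortest such path, joining $T_1$ to $T_2$. Its interior avoids every component of $\cT-z$ which contains a marked vertex.

Let $T_3$ be empty if $z$ is marked, and otherwise a third component containing a marked vertex. The four sets
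$$\{w_0,w_1\},\qquad T_1\cup\operatorname{int}\mu,\qquad T_2,\qquad\{z\}\cup T_3$$
are disjoint, connected and pairwise adjacent. They give a $K_4$ minor of $\cC/e$, a contradiction.

\smallskip
\noindent{\bf 4. Conclusion.} Let $G_1$ be the undirected graph induced by $w_1$, $z$ and the components of $D-z$ containing a blue vertex. Let $G_0$ be induced by $w_0$, $z$ and the other components. These graphs share only $z$, and by step~3 they contain every edge except $e$.

Since $D$ is connected and both colours occur, $G_i$ contains an undirected path from $w_i$ to $z$. Let $G_i^*$ be $G_i$ with an edge $w_iz$ added. Then $G_i^*$ is a minor of $\cC/e$, the added edge being supplied by the path in $G_{1-i}$. So neither $G_0^*$ nor $G_1^*$ has a $K_4$ minor.

But $\cC$ is contained in the graph obtained by gluing $G_0^*$ and $G_1^*$ to two edges of the triangle $w_0w_1z$. As $K_4$ is 3-connected, gluing along an edge cannot create a $K_4$ minor. This contradicts the choice of $\cC$.\done

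\pf{Theorem~4}
Write $\Cov(a,b)$ for the covariance of $I(a)$ and $I(b)$. Let $u\preceq v$ be positions, let $e$ be an edge entering $u$, and let $f$ be an edge leaving $v$. By the Markov property, each of
\begin{equation}
\Cov(u,v),\qquad\Cov(e,v),\qquad\Cov(u,f),\qquad\Cov(e,f)
\end{equation}
is a positive multiple of $\pi(v\mid u)-\pi(v\mid w_0)$. So they have the same sign.

Clearly (c) implies (b). If (a) fails, Lemma~3 gives an ambiguous pair $e,f$, which we name so that $e$ precedes $f$. By Theorem~3, $\Cov(e,f)$ takes zero and non-zero values. By (7) so does $\Cov(u,v)$, where $u$ is the head of $e$ and $v$ the tail of $f$. So (b) implies (a).

Now assume (a). The subgraph $\cC_\Lambda$ also has no $K_4$ minor, so by Lemma~1 it is enough to prove (c) without conditioning. Each $X(w)$ is equivalent to the indicators of the edges leaving $w$. We may therefore take $\boldsymbol{Y}_1=(I(a))_{a\in A}$ and $\boldsymbol{Y}_2=(I(b))_{b\in B}$, where $A,B$ are sets of edges and positions, and omit the constant $I(w_0)$.

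For $a\in A$ and $b\in B$, the sign of $\Cov(a,b)$ does not depend on $P$. This is clear if $a=b$ or if no route contains both. Otherwise (7) reduces it to the case of two edges, which follows from Lemma~3 and Theorem~3.

Suppose that $\boldsymbol{Y}_1\amalg\boldsymbol{Y}_2$ holds for one distribution. Then all these covariances vanish for every distribution. By Theorem~3, no bubble has both a member of $A$ and a member of $B$ inside its sides.

For any $P$, draw independent routes $\lambda,\lambda'$. Exchange their sides in each bubble of their union which has a member of $A$ inside a side. This is a probability-preserving involution on pairs of routes, so the new first route $\tilde\lambda$ has distribution $P$. Moreover
$$\boldsymbol{Y}_1(\tilde\lambda)=\boldsymbol{Y}_1(\lambda'),\qquad\boldsymbol{Y}_2(\tilde\lambda)=\boldsymbol{Y}_2(\lambda).$$
The right-hand sides are independent. So $\boldsymbol{Y}_1\amalg\boldsymbol{Y}_2$ is structural, which proves~(c).\done

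\begin{thebibliography}{19}

\bibitem{Duffin}
R.~J. Duffin. Topology of series-parallel networks. {\em Journal of Mathematical Analysis and Applications}, 10:303--318, 1965.

\bibitem{EPR}
K.~Engelen, G.~A. P\'erez, and S.~Rao. Graph-based reductions for parametric and weighted MDPs. arXiv:2305.05739, 2023.

\bibitem{MTP}
S.~Fallat, S.~Lauritzen, K.~Sadeghi, C.~Uhler, N.~Wermuth, and P.~Zwiernik. Total positivity in Markov structures. {\em Annals of Statistics}, 45:1152--1184, 2017.

\bibitem{FKMP}
S.~Z. Fatmi, S.~Kiefer, J.~C.~A. Main, and D.~Parker. Perturbation equivalence in labelled Markov chains. arXiv:2609.13401, 2026.

\bibitem{FHW}
S.~Fortune, J.~Hopcroft, and J.~Wyllie. The directed subgraph homeomorphism problem. {\em Theoretical Computer Science}, 10:111--121, 1980.

\bibitem{FSM}
S.~Garrabrant, M.~G. Mayer, M.~Wache, L.~Lang, S.~Eisenstat, and H.~Dell. Factored space models: Towards causality between levels of abstraction. arXiv:2412.02579, 2024.

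\bibitem{KM}
S.~Karlin and J.~McGregor. Coincidence probabilities. {\em Pacific Journal of Mathematics}, 9:1141--1164, 1959.

\bibitem{KT}
S.~Kiefer and Q.~Tang. Comparing labelled Markov decision processes. In {\em Proceedings of FSTTCS}, 2020. arXiv:2009.11643.

\bibitem{KLM}
V.~Klee, R.~Ladner, and R.~Manber. Signsolvability revisited. {\em Linear Algebra and its Applications}, 59:131--157, 1984.

\bibitem{LP}
S.~Le~Roux and G.~A. P\'erez. The complexity of graph-based reductions for reachability in Markov decision processes. In {\em Proceedings of FoSSaCS}, 2018.

\bibitem{Lind}
B.~Lindstr\"om. On the vector representations of induced matroids. {\em Bulletin of the London Mathematical Society}, 5:85--90, 1973.

\bibitem{Meek}
C.~Meek. Strong completeness and faithfulness in Bayesian networks. In {\em Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence}, 1995.

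\bibitem{Mnev}
N.~E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In {\em Topology and Geometry: Rohlin Seminar}, Lecture Notes in Mathematics 1346, pages 527--543. Springer, 1988.

\bibitem{SCM}
M.~Schaefer, J.~Cardinal, and T.~Miltzow. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006, 2024.

\bibitem{SA}
J.~Q. Smith and P.~E. Anderson. Conditional independence and Chain Event Graphs. {\em Artificial Intelligence}, 172:42--68, 2008.

\bibitem{Stiemke}
E.~Stiemke. \"Uber positive L\"osungen homogener linearer Gleichungen. {\em Mathematische Annalen}, 76:340--342, 1915.

\bibitem{TS}
P.~Thwaites and J.~Q. Smith. A separation theorem for Chain Event Graphs. arXiv:1501.05215, 2015.

\bibitem{VP}
T.~Verma and J.~Pearl. Causal networks: semantics and expressiveness. In {\em Proceedings of the 4th Conference on Uncertainty in Artificial Intelligence}, pages 352--359, 1988.

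\bibitem{Wilk}
R.~L. Wilkerson. {\em Customising Structure of Graphical Models}. PhD thesis, University of Warwick, 2020.

\end{thebibliography}

\end{document}
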